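\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{prelim}[lemma]{Preliminaries}

\newcommand{\B}{\mathtt{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bc}{\operatorname{bc}}

\title{Can an accurate CTC model avoid peaky behavior?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

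\begin{abstract}
CTC models tend to emit each label in a single frame and blank everywhere else.
Existing explanations attribute this to the training dynamics,
since on a fixed transcript every alignment attains zero loss.
We prove that when the labels are uncertain given the input,
peaky behavior is a property of the optimum itself.
If the transcript follows a confusion network with competing labels in each slot,
every minimizer of the expected CTC loss gives each label exactly one frame,
however small the uncertainty is.
Our main theorem extends this to all nearly optimal models.
For independent substitution errors of rate $\eta\le 1/4$
on transcripts without long stretches of period one or two,
a model with excess loss $\Delta$ gives more than one frame to only $O(\Delta/\eta)$ labels in expectation.
This bound is tight up to the constant.
It does not depend on the architecture, the optimizer, the vocabulary size, or the sequence lengths.
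For arbitrary transcript distributions we prove a lower bound on the loss that charges every non-blank frame.
It shows why a blank label is needed.
When different positions use different labels,
it also gives the exact label prior scale at which spikes stop being optimal.
\end{abstract}

\section{Introduction}

A network trained with connectionist temporal classification (CTC) \citep{graves2006}
usually outputs blank in most frames and each label as a short spike.
\citet{zeyer2021} asked why, and gave a formal analysis.
They note that for a fixed transcript every valid alignment, peaky or not, attains loss zero,
and they locate the cause in the local convergence of gradient descent.
On an example with one label, they prove that a softmax layer gets stuck at a solution that decodes to blank only.
This leaves open the case seen in practice,
where the model is expressive, recognizes well, and still produces spikes.
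It also leaves open whether a better architecture, initialization or optimizer would remove them.

We address both questions by studying the expected loss.
Real transcripts are not determined by the input, because sounds are ambiguous and annotators disagree.
A CTC model draws its frames independently,
so an uncertain label that is spread over several frames has to be guessed several times.
This breaks the tie between alignments in favor of spikes.

We first treat exact minimizers.
They give each label one frame
if the transcript follows a confusion network with competing labels in every slot,
where substitutions, insertions and deletions are all allowed (Theorem~\ref{thm:network}).
The same holds under arbitrary dependence between positions
if their label sets are disjoint (Theorem~\ref{thm:disjoint}).

Our main result, Theorem~\ref{thm:main}, applies to every model.
Suppose that each label of an aperiodic transcript is substituted independently with probability $\eta\le1/4$.
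Then
\[
\E\bigl[\text{number of labels that last more than one frame}\bigr]
\;\le\; \frac{C}{\eta}\cdot(\text{excess CTC loss}),
\]
where $C$ depends only on the length of the longest stretch of period one or two.
Thus any learning method whose excess loss per label tends to zero produces spikes for almost all labels.
The difficulty is that frames have no fixed correspondence to label positions.
A model may let insertions and deletions cancel,
or explain a long run by another occurrence of the same label.
The proof shows that such behavior has a cost that adds up along the sequence.

We then derive consequences for the blank label, the ratio of frames to labels, and label priors.
All results are proved analytically, and we report no experiments.

\section{Related Work}

The closest work is \citet{zeyer2021}.
Earlier accounts of peaky behavior by \citet{bluche2015}, \citet{zeyer2017}, \citet{liu2018} and \citet{li2020}
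are empirical or informal, and also concern the course of training.
Bluche et al.\ further point out that a localized prediction is cheap to overrule during decoding.
That intuition is related to the mechanism we study for the loss.
\citet{zombori2023} prove a winner-take-all effect of gradient descent on the analogous partial label loss.
We know of no earlier theorem showing that all optimal, or all nearly optimal, CTC models are peaky.

\citet{huang2022} show that a model with one independent output per target position
has loss at least the sum of the marginal entropies of the targets.
Theorem~\ref{thm:disjoint} extends this bound to latent alignments and adds a term for the label durations.

Label priors are used against peaky behavior by \citet{zeyer2017,zeyer2021} and \citet{huang2024}.
\citet{raissi2022} compare topologies with and without blank experimentally.
Confusion networks are a standard description of uncertain transcripts \citep{mangu2000}.
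In Lemma~\ref{lem:test} we bound a selection bias by a mutual information,
an idea we take from \citet{russo2016}.

\section{Definition of Spikes and Uncertain Transcripts}

\begin{prelim}
Let $V$ be a finite set of labels, let $\B$ be the blank, and let $S=V\cup\{\B\}$.
Fix an input $x_1^T$.
A \emph{model} is a sequence $p=(p_1,\dots,p_T)$ of distributions on $S$, with zeros allowed.
The output of any CTC network on $x_1^T$ has this form.
Unless a subscript says otherwise, $\Pr$ and $\E$ refer to $s=s_1^T$ drawn from $p(s)=\prod_tp_t(s_t)$.
We set $s_0=s_{T+1}=\B$ and
\[
\xi_t:=\one[s_t\ne\B,\ s_t\ne s_{t-1}],\qquad J_t:=\xi_1+\dots+\xi_t .
\]
A frame with $\xi_t=1$ is an \emph{onset}.
It starts a \emph{run}, a maximal interval of frames with the same label.
The \emph{transcript} $Y=Y(s)$ lists the labels at the onsets and has length $J_T$.
Let $P$ be its distribution, and let $\A(y):=\{s: Y(s)=y\}$ be the set of alignments of $y$.

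Let $\mu$ be the true distribution of the transcript given $x_1^T$.
The \emph{risk}, or expected CTC loss, and its gap to the entropy are
\[
R:=-\sum_y\mu(y)\log P(y),\qquad \Delta:=R-H(\mu)=\KL(\mu\|P).
\]
Logarithms are natural, and we only consider models with finite risk.
The \emph{soft alignment} is the distribution $Q(s):=p(s)\,\mu(Y(s))/P(Y(s))$, with $Q(s):=0$ if $p(s)=0$.
It draws a true transcript and then aligns it with the model.
Under $Q$ the transcript has distribution $\mu$, and $\KL(Q\|p)=\Delta$.
All our bounds hold for each input and can be averaged over inputs.

We use two standard inequalities \citep[Chapters 3 and 4]{boucheron2013}.
For distributions $\nu,\nu'$ and a real function $f$ on a finite set,
\begin{equation}\label{eq:dv}
\E_\nu f\le\KL(\nu\|\nu')+\log\E_{\nu'}e^f .
\end{equation}
If $s^{(t)}$ is $s$ with frame $t$ resampled independently, the Efron--Stein inequality states
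\begin{equation}\label{eq:es}
\Var f(s)\le\tfrac12\sum_t\E\bigl(f(s)-f(s^{(t)})\bigr)^2 .
\end{equation}
\end{prelim}

\begin{example}\label{ex:one}
Let the transcript be $a$ with probability $1-\eta$ and $b$ with probability $\eta$.
For $\eta=0$ this is the running example $\B^*a^+\B^*$ of \citet{zeyer2021}.
Suppose the sound lasts $d$ frames.
The time accurate model outputs $(1-\eta,\eta)$ on these frames and blank elsewhere.
Its risk is $d\cdot H(\mu)$.
For $\eta=0$ every $d$ is optimal, while for $0<\eta<1$ only $d=1$ is.
In that case a model with $d\ge2$ is not even a local minimum,
since mixing blank into its last label frame increases both $P(a)$ and $P(b)$.
\end{example}

\begin{mydef}[Spikes and long runs]
A run of length one is a \emph{spike}. Any other run is \emph{long}.
The expected number of long runs is
\[ D:=\sum_t\Pr(\xi_t=1,\ s_{t+1}=s_t). \]
Frame $t$ is \emph{active} if $p_t(\B)<1$.
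\end{mydef}

If $D=0$, every alignment of positive probability has as many blanks as its transcript permits,
so the model is peaky in the sense of \citet{zeyer2021}.
A small value of $D$ also controls the output curves and the soft alignment.

\begin{lemma}\label{lem:visible}
Call a maximal interval on which one label has probability above $1/2$ a \emph{plateau} if it has at least two frames.
There are at most $8D$ plateaus.
The expected number of long runs under $Q$ is at most $3\Delta+2D$.
\end{lemma}
\begin{proof}
A long run starts at the first frame of a plateau with probability at least $1/8$.
For the second claim, let $X$ count the long runs that start in one residue class of frames modulo $3$.
Under $p$ this is a sum of independent indicators, so $\log\E e^X\le(e-1)\E X$.
Apply \eqref{eq:dv} and add over the three classes.
\end{proof}

\begin{mydef}[Confusion network]
Let $\mu_1,\dots,\mu_N$ be distributions on $S$ with $\mu_i(\B)<1$, called \emph{slots}.
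Draw one symbol from each slot independently and delete the blanks.
The distribution $\mu$ of the result is a \emph{confusion network}.
It is a \emph{substitution network} if $\mu_i(\B)=0$ for all $i$.
\end{mydef}

\begin{mydef}[Spike train]
A \emph{spike train} for $\mu_1,\dots,\mu_N$ is a model with $p_{t_i}=\mu_i$ at some frames $t_1<\dots<t_N$
and $p_t(\B)=1$ at all other frames.
\end{mydef}

\begin{remark}\label{rem:realize}
If no two of the frames $t_i$ are adjacent, the spike train realizes the confusion network exactly.
So for a confusion network with $T\ge2N-1$,
the minimal risk is $H(\mu)$ and $\Delta$ is the excess risk.
Some assumption on $\mu$ is needed to get exact spikes, because every model is optimal for $\mu=P$.
\end{remark}

\section{Optimality of Peaky Behavior}

We begin with a bound that needs no assumption on $\mu$.
Let $\kappa(a)$ be the probability under $\mu$ that the label $a$ occurs in the transcript, and let $\kappa(\B):=1$.
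Every frame aligned to $a$ costs $\log(1/\kappa(a))$, as in Example~\ref{ex:one}.

\begin{theorem}\label{thm:price}
For every $\mu$ and every model,
\begin{equation}\label{eq:price}
\sum_y\mu(y)\log\sum_{s\in\A(y)}\prod_t\frac{p_t(s_t)}{\kappa(s_t)}\le0 .
\end{equation}
Consequently, $R\ge\E_Q\sum_t\log(1/\kappa(s_t))$.
\end{theorem}
\begin{proof}
For $y\in\supp\mu$, let $S_y$ consist of $\B$ and the labels of $y$,
and put $G_t(y):=\sum_{a\in S_y}p_t(a)/\kappa(a)$.
Since $\A(y)\subseteq S_y^T$, the inner sum in \eqref{eq:price} is at most $\prod_tG_t(y)$.
The definition of $\kappa$ gives $\E_\mu G_t\le1$, so $\E_\mu\log G_t\le0$ by Jensen's inequality.
This proves \eqref{eq:price}.
The inner sum also equals $P(y)\,\E_Q[\prod_t\kappa(s_t)^{-1}\mid Y=y]$,
and a second use of Jensen's inequality gives the bound on $R$.
\end{proof}

\begin{mydef}[Disjoint slots]
A distribution $\mu$ on $V^N$ has \emph{disjoint slots}
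if the supports of its marginals $\mu_1,\dots,\mu_N$ are pairwise disjoint and have at least two labels each.
The positions may depend on each other arbitrarily.
\end{mydef}

This describes a short utterance over a large vocabulary.
We do not assume that any CTC model can represent $\mu$.

\begin{theorem}\label{thm:disjoint}
Let $\mu$ have disjoint slots, let $T\ge N$, and let $d_i$ be the length of the $i$-th run. Then
\[
R\ge\sum_iH(\mu_i)+\E_Q\sum_i(d_i-1)\log\frac1{\mu_i(Y_i)} .
\]
The minimizers of $R$ are exactly the spike trains for $\mu_1,\dots,\mu_N$.
\end{theorem}
\begin{proof}
Here $\kappa(Y_i)=\mu_i(Y_i)<1$, so the inequality is Theorem~\ref{thm:price}.
Spike trains have risk $\sum_iH(\mu_i)$ and are therefore minimizers.

Conversely, a minimizer has no long runs under $Q$ and attains equality in \eqref{eq:price}.
Fix $y\in\supp\mu$.
Equality means that $G_t(y)=1$ for all $t$,
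and that every sequence in $\prod_t(S_y\cap\supp p_t)$ is an alignment of $y$.
Two alignments of $y$ without long runs cannot differ in exactly one frame.
Hence each set $S_y\cap\supp p_t$ has a single element.
If $p_t(\B)>0$, this element is $\B$, and $p_t(\B)=G_t(y)=1$.
The remaining frames carry a label for every $y$, so there are $N$ of them.
At the $i$-th one, $G_t(y)=1$ says that $p_t(y_i)=\mu_i(y_i)$.
\end{proof}

We now allow repeated labels, insertions and deletions.

\begin{theorem}\label{thm:network}
Let $\mu$ be a confusion network with $N$ slots, and let $T\ge2N-1$.
\begin{enumerate}
\item[(a)] If some slot gives probability one to a label, then some minimizer holds this label for $T-2N+2$ frames.
\item[(b)] Otherwise every minimizer has at most $2N$ active frames.
\item[(c)] If every slot gives positive probability to at least two labels,
then every minimizer has exactly $N$ active frames and $D=0$.
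\end{enumerate}
\end{theorem}
\begin{proof}
By Remark~\ref{rem:realize}, the minimizers are the models with $P=\mu$.
For (a), take the spike train on frames $1,3,\dots,2N-1$ and repeat the frame of that slot.

For (b), note that $\kappa(a)=1-\prod_i(1-\mu_i(a))<1$ for every label $a$.
So no frame has $p_t(a)=1$, and every active frame supports at least two symbols.
In each maximal interval of active frames, choose a supported label at the first frame.
At each later frame, choose a supported symbol that differs from its predecessor.
At least half of the active frames are then onsets, and there can be at most $N$ onsets.

For (c), let $t_1<\dots<t_n$ be the active frames, and let $A_j:=V\cap\supp p_{t_j}$ and $V_i:=V\cap\supp\mu_i$.
The possible transcripts of the maximal length $N$ form the set $V_1\times\dots\times V_N$.
We claim that $|A_j|\ge2$ for all $j$.
Otherwise take the least $j$ with $A_j=\{a\}$ for some $a$.
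Choose labels at $t_j,t_{j-1},\dots,t_1$ in this order, each different from the previous choice.
This gives a prefix $\hat s$ on frames $1,\dots,t_j$ that has $j$ onsets and ends in $a$. In particular $j\le N$.

Let $s$ be any sequence of positive probability with $N$ onsets.
Replacing its prefix by $\hat s$ cannot increase the number of onsets.
If $s_{t_j}=a$, the later onsets are unchanged, so $J_{t_j}(s)=j$.
If $s_{t_j}=\B$, the replacement gains $j-J_{t_j}(s)\ge1$ onsets and loses $\one[s_{t_j+1}=a]$,
so $J_{t_j}(s)=j-1$ and $s_{t_j+1}=a$.
In both cases the $j$-th label of $Y(s)$ is $a$.
This contradicts $|V_j|\ge2$ and proves the claim.

By the claim, any supported label at one active frame extends to a choice of labels at all active frames
in which consecutive labels differ.
Hence $n=N$ and $A_j\subseteq V_j$.
Suppose $t_{j+1}=t_j+1$ and $a\in A_j\cap A_{j+1}$.
Then $\mu$ gives positive probability to a transcript of length $N$ with $y_j=y_{j+1}=a$.
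The model cannot produce it, since all $N$ active frames would have to be onsets.
So adjacent frames share no label, and $D=0$.
\end{proof}

\section{Peaky Behavior Near the Optimum}

The proof of Theorem~\ref{thm:network} uses transcripts whose probability can be exponentially small in $N$,
so it gives no useful bound for a model with a small excess loss per label.
We now treat such models.
Throughout this section $\mu$ is a substitution network, and $C$ denotes an absolute constant that may change between statements.

\begin{mydef}[Uncertain slot]
For $0<\eta<1$, slot $i$ is \emph{$\eta$-uncertain} if $\max_a\mu_i(a)\le1-\eta$.
Let $N_\eta$ be the number of slots that are not $\eta$-uncertain.
\end{mydef}

\begin{mydef}[Aperiodic network]
Let $\bc(\nu,\nu'):=\sum_a\sqrt{\nu(a)\nu'(a)}$.
For an integer $w\ge1$, the network is \emph{$w$-aperiodic} if
\[
\prod_{u=i+1}^{i+w}\bc(\mu_u,\mu_{u+r})\le\frac12
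\qquad\text{for } r\in\{1,2\}\text{ and } 0\le i\le N-w-r .
\]
\end{mydef}

\begin{example}\label{ex:text}
Suppose that $\mu_i(y_i)\ge3/4$ for all $i$,
and that $y$ has no substring of length $\ell$ of the form $abab\ldots$, where $a=b$ is allowed.
If $y_u\ne y_{u+r}$, the slots $u$ and $u+r$ have total variation distance at least $1/2$,
so $\bc(\mu_u,\mu_{u+r})\le\sqrt3/2$.
Any $\ell$ consecutive indices contain such a $u$, and $(\sqrt3/2)^5<1/2$.
So the network is $5\ell$-aperiodic, whatever $N$ is.
Also, every network is $N$-aperiodic, since the condition is then empty.
\end{example}

The proof has two parts.
First, an accurate model rarely changes its count of emitted labels at random.
Second, a model with a steady count cannot afford long runs.
The following quantity measures how steady the count is.

\begin{mydef}[Slip]
The \emph{slip} of frame $t$ is $v_t:=\Pr(J_T(s)\ne J_T(s^{(t)}))$.
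Write $v(I):=\sum_{t\in I}v_t$, and let $v$ be the total slip.
\end{mydef}

Resampling frame $t$ affects only $\xi_t$ and $\xi_{t+1}$.
So it changes $J_T$ by at most $2$,
and the change depends only on $s_{t-1},s_t,s_{t+1}$ and the new symbol.
For $t<u$ we get
\begin{equation}\label{eq:slip}
v_t\le2\,\E(\xi_t+\xi_{t+1}),\qquad
\Var(J_u-J_t)\le1+2\sum_{t<r<u}v_r .
\end{equation}
The second bound follows from \eqref{eq:es}, because frames $t$ and $u$ each change $J_u-J_t$ by at most $1$.

\begin{lemma}\label{lem:spread}
Let $I=[b,r]$ be an interval of frames, let $r+1\le u\le T+1$,
and let $\Gamma\subset\mathbb Z$ have no two elements at distance $1$ or $2$.
Conditionally on all frames outside $[b-1,r+1]$,
\[ \Pr(J_u\notin\Gamma)\ge\tfrac19\min(1,v(I)). \]
\end{lemma}
\begin{proof}
Put $\lambda:=\min(1,v(I))/3$ and assume $\lambda>0$.
Some residue class $I'\subseteq I$ modulo $3$ has $v(I')\ge\lambda$.
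Resample each frame of $I'$ independently with probability $\lambda/v(I')$.
The new sequence has the same conditional distribution as the old one.
The triples $\{t-1,t,t+1\}$ for $t\in I'$ are disjoint.
So the change of $J_u$ is a sum of independent terms in $\{-2,\dots,2\}$,
and their probabilities of being nonzero add up to $\lambda$.
Exactly one term is nonzero with probability at least $\lambda(1-\lambda)\ge2\lambda/3$.
In that event the old or the new value lies outside $\Gamma$.
Hence $2\Pr(J_u\notin\Gamma)\ge2\lambda/3$.
\end{proof}

The next lemma turns many local discrepancies between the model and $\mu$ into a proportional loss.
It has to account for the fact that the soft alignment sees the transcript
before it decides which slots go to which frames.

Fix $m\ge1$ and cuts $0=t_0<t_1<\dots<t_m\le T$.
Let $W_j$ be the word formed by the labels with onset in the \emph{block} $(t_{j-1},t_j]$.
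An \emph{alarm} for block $j$ is a condition on the pair $(J_{t_{j-1}},W_j)$, and it \emph{rings} if the condition holds.

\begin{lemma}\label{lem:test}
Let $0<c\le1$, $m_0\ge0$ and $\Lambda\ge\frac4c\log\bigl(20(1+v/m)\bigr)$.
Suppose that the alarms satisfy the following.
\begin{enumerate}
\item[(i)] Under $p$, alarm $j$ rings with probability at least $c$ given $s_1,\dots,s_{t_{j-1}}$.
\item[(ii)] For any $0=i_0\le i_1\le\dots\le i_m\le N$, there are at most $m_0$ exceptional indices,
and for every other $j$ the pair $(i_{j-1},\,y_{i_{j-1}+1}\cdots y_{i_j})$ with $y\sim\mu$
rings alarm $j$ with probability at most $e^{-\Lambda}$.
\end{enumerate}
Then $cm\le4m_0+5\Delta$.
\end{lemma}
\begin{proof}
Let $Z$ be the number of alarms that ring.
By (i), $\E e^{-Z}\le(1-c(1-e^{-1}))^m\le e^{-cm/2}$. So \eqref{eq:dv} gives
\begin{equation}\label{eq:ring}
cm/2\le\Delta+\E_QZ .
\end{equation}

We next bound the entropy of $\sigma:=(J_{t_1},\dots,J_{t_m})$ under $Q$.
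Let $\ell_j:=J_{t_j}-J_{t_{j-1}}$ and $\psi_j:=1+(\ell_j-\E\ell_j)^2$, where the mean is taken under $p$.
For every real $x$ we have $\sum_{\ell\in\mathbb Z}(1+(\ell-x)^2)^{-1}\le1+\pi<5$.
Gibbs' inequality therefore gives $H_Q(\ell_j)\le\E_Q\log(5\psi_j)$.
The variable $\ell_j$ depends only on frames $t_{j-1},\dots,t_j$.
So under $p$ the $\psi_j$ with odd $j$ are independent, and so are those with even $j$.
Applying \eqref{eq:dv} to each class, and then \eqref{eq:slip} and concavity of the logarithm, we get
\[
H_Q(\sigma)\le m\log5+2\Delta+\sum_j\log\E\psi_j
\le2\Delta+m\log\bigl(10(1+v/m)\bigr).
\]

For a fixed value of $\sigma$, let $Z_\sigma(y)$ count the alarms of non-exceptional blocks that $y$ rings.
They concern disjoint sets of slots, so (ii) gives $\E_\mu e^{\Lambda Z_\sigma}\le2^m$.
Apply \eqref{eq:dv} to the distributions $Q(Y=\cdot\mid\sigma)$ and $\mu$, and average over $\sigma$.
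The average divergence is the mutual information $I_Q(Y;\sigma)\le H_Q(\sigma)$. Therefore
\[
\E_QZ\le m_0+\frac{H_Q(\sigma)+m\log2}{\Lambda}\le m_0+\frac{2\Delta}{\Lambda}+\frac{cm}4 .
\]
Insert this into \eqref{eq:ring} and use $\Lambda\ge4\log20>8$.
\end{proof}

\begin{lemma}\label{lem:sync}
If $\mu$ is $w$-aperiodic, then $v\le C\,w\log(2w)\,\Delta$.
\end{lemma}
\begin{proof}
Let $n\ge12$ be the least integer with $(n-2)\log2\ge72\log(360nw)$.
Put $k:=nw$ and $M:=8k+6$, so that $M=O(w\log(2w))$.
If $v<M$, then Lemma~\ref{lem:spread} with $I=[1,T]$ and $\Gamma=\{N\}$ gives
\[ \Delta\ge-\log\Pr(J_T=N)\ge\Pr(J_T\ne N)\ge\frac{v}{9M}, \]
and we are done.
Otherwise cut greedily into $m\ge1$ blocks with slip in $[M,M+1)$ each, leaving a remainder with slip below $M$.
Then $v\le(2M+1)m$ and $1+v/m\le18k$.

\emph{The alarms.}
For $z\in V^k$ and $k\le i\le N$, let $f_i(z)$ be the probability that slots $i-k+1,\dots,i$ spell $z$.
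Let $f_i:=0$ for all other integers $i$.
Say that $z$ \emph{fits at $i$} if $f_i(z)>f_{i'}(z)$ whenever $1\le|i-i'|\le2$.
No word fits at two positions at distance $1$ or $2$.
Alarm $j$ rings if $W_j$ has at least $k$ labels and its last $k$ labels do not fit at $J_{t_j}$.

\emph{Condition (ii).}
A window of $k$ slots consists of $n$ windows of $w$ slots. So for $k\le i\le N$, aperiodicity gives
\[
\sum_{z\text{ does not fit at }i}f_i(z)
\le\sum_{1\le|i-i'|\le2}\ \sum_z\sqrt{f_i(z)f_{i'}(z)}\le4\cdot2^{-n}.
\]
Thus (ii) holds with $m_0=0$ and $\Lambda=(n-2)\log2$.

\emph{Condition (i).}
Put $b:=t_{j-1}+2$, and let $r$ be minimal with $v([b,r])\ge1$.
Then $v([b,r])<2$, and so $v([r+3,t_j-1])\ge M-6=8k$.
Let $U$ be the number of onsets in $[r+3,t_j]$.
It depends only on frames $r+2,\dots,t_j$, and $\E U\ge2k\ge24$ by \eqref{eq:slip}.
Onset indicators at distance two or more are independent, so $\Var U\le3\,\E U$.
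Chebyshev's inequality gives $\Pr(U<k)\le12/\E U\le1/2$.
Now condition on all frames outside $[b-1,r+1]$, with $U\ge k$.
This fixes the last $k$ labels of $W_j$.
By Lemma~\ref{lem:spread}, they fail to fit at $J_{t_j}$ with probability at least $1/9$.
So (i) holds with $c=1/18$.

By the choice of $n$, we have $\Lambda\ge72\log(20\cdot18k)$.
Lemma~\ref{lem:test} gives $m\le90\Delta$, and hence $v\le90(2M+1)\Delta$.
\end{proof}

\begin{lemma}\label{lem:long}
For every $0<\eta<1$, we have $D\le C\bigl(N_\eta+(v+\Delta)/\eta\bigr)$.
\end{lemma}
\begin{proof}
Put $\varepsilon:=10^{-4}\eta$.
For $1\le t<T$ and $a\in V$, call $(t,a)$ an \emph{anchor} if $(1-p_t(a))(1-p_{t+1}(a))\le\varepsilon$.
The anchor is \emph{hit} if $a\in\{s_t,s_{t+1}\}$, which fails with probability at most $\varepsilon$.
We show that long runs away from anchors cause slip,
while anchors make the model too sure of its labels.

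\emph{Step 1: long runs away from anchors.}
We have $J_T=\sum_t\one[s_t\ne\B]-\sum_t\one[s_t=s_{t+1}\ne\B]$.
Fix all frames except $t$ and $t+1$, and write $J_T=\phi(s_t,s_{t+1})$.
For a label $a$ and symbols $b,b'\ne a$,
\[ \phi(a,a)-\phi(b,a)-\phi(a,b')+\phi(b,b')=-1-\one[b=b'\ne\B]\ne0 . \]
Let $s_t',s_{t+1}'$ be independent copies of the two frames.
If $s_t=s_{t+1}=a$ and both copies differ from $a$, it follows that
$\phi(s_t,s_{t+1})\ne\phi(s_t',s_{t+1})$ or $\phi(s_t,s_{t+1}')\ne\phi(s_t',s_{t+1}')$.
Averaged over all frames, each of these two events has probability $v_t$. Hence
\[ \sum_{a\in V}p_t(a)p_{t+1}(a)(1-p_t(a))(1-p_{t+1}(a))\le2v_t . \]
Let $e_t$ be the probability that a long run starts at $t$ and $(t,s_t)$ is an anchor. We obtain
\begin{equation}\label{eq:split}
D\le\frac{2v}\varepsilon+\sum_te_t .
\end{equation}

\emph{Step 2: anchors with predictable spacing.}
If all $e_t$ vanish, we are done.
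Otherwise let $\tau_1$ be the first frame with $e_t>0$.
As long as possible, let $\tau_{h+1}$ be the first $u$ with $\sum_{t=\tau_h+2}^ue_t\ge1$.
This gives frames $\tau_1,\dots,\tau_n$ with
\begin{equation}\label{eq:mass}
\tau_{h+1}\ge\tau_h+2,\qquad \sum_te_t\le3n .
\end{equation}
Since $e_{\tau_h}>0$, we can choose an anchor $(\tau_h,a_h)$, which we call anchor $h$.
We add $(\tau_0,a_0):=(0,\B)$, which is always hit.

If anchor $h$ is hit, inserting $a_h$ between frames $\tau_h$ and $\tau_h+1$ does not change the transcript.
For $h\ge1$ it prolongs a run. Let $K_h$ be the index of this run, so that $Y_{K_h}=a_h$, and let $K_0:=0$.
Let $\gamma_h$ be the number of onsets after the first symbol in the sequence
\[ a_{h-1},\ s_{\tau_{h-1}+1},\ \dots,\ s_{\tau_h},\ a_h . \]
If anchors $h-1$ and $h$ are hit, then $K_h-K_{h-1}=\gamma_h$.
We have $\gamma_1\ge1$, and for $h\ge2$ we have $\E\gamma_h\ge\sum_{t=\tau_{h-1}+2}^{\tau_h}e_t\ge1$.
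Let $g_h\ge1$ be an integer nearest to $\E\gamma_h$.

The variable $\gamma_h$ depends only on the frames in $I_h:=(\tau_{h-1},\tau_h]$, and resampling one of them changes it by at most $2$.
At an interior frame of $I_h$, the change equals that of $J_T$.
The same is true at an end frame if each adjacent anchor is hit before and after the resampling,
because its label can then be inserted.
These conditions fail with total probability at most $4\varepsilon$.
So \eqref{eq:es} gives $\Var\gamma_h\le2v(I_h)+8\varepsilon$.
If $\gamma_h\ne g_h$, then $|\gamma_h-\E\gamma_h|\ge1/2$. By Chebyshev's inequality,
\begin{equation}\label{eq:gap}
\Pr(\gamma_h\ne g_h\text{ or anchor $h$ is not hit})\le8v(I_h)+33\varepsilon .
\end{equation}

Put $k:=\lceil62/\eta\rceil$, so that $k+1\le64/\eta$.
By \eqref{eq:split} and \eqref{eq:mass}, it remains to prove
\begin{equation}\label{eq:goal}
n\le128\Bigl(N_\eta+\frac{20\Delta+64v}\eta\Bigr).
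\end{equation}

\emph{Step 3: the case $n\le k$.}
We may assume $n>2N_\eta$.
Let $F$ be the complement of the event that, for every $h$, the transcript has $a_h$ at position $g_1+\dots+g_h$.
By \eqref{eq:gap}, $P(F)\le8v+33n\varepsilon$.
Either one of these positions exceeds $N$, or at least $n/2$ of them are $\eta$-uncertain slots.
Since $n\eta\le64$, we get $\mu(F)\ge1-e^{-n\eta/2}\ge n\eta/65$.
Now \eqref{eq:dv} with $f=\one_F$ gives
\[ n\eta/65\le\mu(F)\le\Delta+2P(F)\le\Delta+16v+0.0066\,n\eta . \]
So $n\eta\le120(\Delta+16v)$, which implies \eqref{eq:goal}.

\emph{Step 4: the case $n>k$.}
Form $m':=\lfloor n/(k+1)\rfloor\ge1$ disjoint groups of $k+1$ consecutive anchors from anchors $1,\dots,n$.
Then $n\le128m'/\eta$, so \eqref{eq:goal} holds if $m'\le64v$. Assume $m'>64v$.
Call a group $h,\dots,h+k$ \emph{quiet} if $v((\tau_h,\tau_{h+k}])\le1/32$.
The number $m$ of quiet groups satisfies $m\ge m'-32v\ge m'/2$, and so $v\le m$.

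If the $j$-th quiet group is $h,\dots,h+k$, put $t_j:=\tau_{h+k}+1$.
Let alarm $j$ ring if $W_j$ contains $a_{h+1},\dots,a_{h+k}$ at successive distances $g_{h+2},\dots,g_{h+k}$,
with $a_{h+k}$ in the last or second last place.

Suppose that all anchors of the group are hit and $\gamma_u=g_u$ for $h<u\le h+k$.
Then $K_{h+1}>K_h\ge J_{t_{j-1}}$ and $K_{h+k}\in\{J_{t_j}-1,J_{t_j}\}$, so the alarm rings.
This event depends only on frames $\tau_h,\dots,t_j$, which lie in block $j$ by \eqref{eq:mass}.
By \eqref{eq:gap} it has probability at least $1-8/32-33(k+1)\varepsilon\ge1/2$.
Thus condition (i) of Lemma~\ref{lem:test} holds with $c=1/2$.

For condition (ii), call $j$ exceptional if more than $k/2$ of the slots in $(i_{j-1},i_j]$ are not $\eta$-uncertain.
There are at most $m_0:=2N_\eta/k\le\eta N_\eta/31$ such indices.
For any other $j$, each of the two placements in the alarm either does not fit into the word
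or prescribes the labels of at least $k/2$ slots that are $\eta$-uncertain.
So the alarm has probability at most $2(1-\eta)^{k/2}\le e^{-30}$ under $\mu$.
Since $30>8\log40$, Lemma~\ref{lem:test} applies with $\Lambda=30$.
It gives $m'\le2m\le16m_0+20\Delta\le\eta N_\eta+20\Delta$, and \eqref{eq:goal} follows.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ with the following property.
For every $w$-aperiodic substitution network, every $T$, every model and every $0<\eta<1$,
\[
D\le C\Bigl(N_\eta+\frac{w\log(2w)}{\eta}\,\Delta\Bigr).
\]
The same bound holds for the number of plateaus
and for the expected number of long runs in the soft alignment.
\end{theorem}
\begin{proof}
Insert Lemma~\ref{lem:sync} into Lemma~\ref{lem:long}, and apply Lemma~\ref{lem:visible}.
\end{proof}

If each label is substituted with probability $\eta\le1/4$, then $N_\eta=0$,
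and Example~\ref{ex:text} gives the bound stated in the introduction.
In words: \emph{a CTC model that holds a fixed fraction of its labels for two or more frames
has an excess loss of order at least $\eta$ per label, however it was built and trained.}

\begin{remark}
The order $\Delta/\eta$ cannot be improved.
Let slot $i$ give probabilities $1-\eta$ and $\eta\le1/2$ to labels $a_i$ and $b_i$, all distinct.
Then $w=1$ and $N_\eta=0$.
In a spike train, follow $n$ of the spikes by a frame that is uniform on $\{a_i,\B\}$.
This model has $D=n(1-\eta)/2$ and $\Delta=n\eta\log2$.
The term $N_\eta$ is also needed, since a slot with a single label can be prolonged at no cost.
\end{remark}

The theorem also covers an arbitrary distribution of what was spoken, followed by annotation errors.

\begin{corollary}
Let $\mu=\sum_z\pi(z)\mu^z$ be a mixture of $w$-aperiodic substitution networks,
possibly of different lengths, in which all slots are $\eta$-uncertain. Then every model satisfies
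\[ D\le\frac{C\,w\log(2w)}\eta\Bigl(R-\sum_z\pi(z)H(\mu^z)\Bigr). \]
\end{corollary}
\begin{proof}
The risk is linear in $\mu$, and $D$ does not depend on $\mu$. Average Theorem~\ref{thm:main} over $z$.
\end{proof}

\section{Role of the Blank Label and of the Ratio $T/N$}

\citet{zeyer2021} explain the dominance of blank by counting alignments.
Theorem~\ref{thm:price} gives a second reason:
blank is compatible with every transcript, so it is not charged.

\begin{corollary}
Let $\mu$ be any distribution on transcripts of length at most $N$.
Suppose that no label is sure to occur, so that $\kappa(a)\le e^{-\theta}$ for some $\theta>0$ and all $a\in V$.
For $T\ge2N-1$, the minimal risk is at most $N\log|S|$.
In the soft alignment of every minimizer, the expected fraction of non-blank frames is at most
\[ \frac NT\cdot\frac{\log|S|}\theta . \]
A model that never outputs blank has risk at least $\theta T$.
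\end{corollary}
\begin{proof}
Take $N$ non-adjacent frames that are uniform on $S$, and blank elsewhere.
This gives every transcript of length at most $N$ probability at least $|S|^{-N}$.
By Theorem~\ref{thm:price}, the expected number of non-blank frames under $Q$ is at most $R/\theta$ for every model.
\end{proof}

So the best loss stays bounded as the frame rate grows if blank is available, and grows at least linearly if it is not.
A silence label that may occur only between words is an intermediate case.
\citet[Section 5]{zeyer2021} argue that peaky behavior then compresses whole words.
This holds at every global optimum.

\begin{corollary}
Let $\mu$ have disjoint slots that are grouped into words, and let $T\ge N$.
Restrict the loss to alignments with no $\B$ inside a word.
Then the minimizers are exactly the spike trains in which each word occupies consecutive frames.
\end{corollary}
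\begin{proof}
The restriction cannot lower the risk, and these spike trains keep the risk $\sum_iH(\mu_i)$.
By Theorem~\ref{thm:disjoint}, every minimizer is therefore a spike train.
The other spike trains have no permitted alignment of positive probability.
\end{proof}

\section{Avoiding Peaky Behavior by a Label Prior}

Since better optimization does not remove the spikes, the criterion has to change.
We consider the hybrid loss studied by \citet[Section 7]{zeyer2021}, with a fixed prior and a scale.

\begin{mydef}[Risk with a label prior]
Let $\rho$ be a distribution on $S$ with $\rho(\B)>\rho(a)>0$ for all $a\in V$. For $\alpha\ge0$ let
\[ R_\alpha:=-\sum_y\mu(y)\log\sum_{s\in\A(y)}\prod_t\frac{p_t(s_t)}{\rho(s_t)^\alpha}. \]
\end{mydef}

\begin{theorem}
Let $\mu$ have disjoint slots, let $T\ge N+1$, and put
\[ \alpha^*:=\min_{a\in V:\ \kappa(a)>0}\ \frac{\log(1/\kappa(a))}{\log(\rho(\B)/\rho(a))}>0 . \]
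For $\alpha<\alpha^*$, the minimizers of $R_\alpha$ are exactly the spike trains.
For $\alpha>\alpha^*$, every minimizer has $D>0$.
\end{theorem}
\begin{proof}
For $a\in S$ put $\omega(a):=(\rho(\B)/\rho(a))^\alpha$ and $\beta(a):=\omega(a)\kappa(a)$.
After adding a constant to $R_\alpha$, we may replace $\rho(s_t)^{-\alpha}$ by $\omega(s_t)$.
Let $R^*:=-\E_\mu\sum_i\log\beta(y_i)$.
If a model has no long runs under $Q$, then
\begin{equation}\label{eq:prior}
R_\alpha-R^*=R-\sum_iH(\mu_i).
\end{equation}
By Theorem~\ref{thm:disjoint}, this is nonnegative and vanishes exactly for spike trains.

Let $\alpha<\alpha^*$. Then $\beta(a)<1$ for every label, and $\beta(\B)=1$.
For $y\in\supp\mu$ and $s\in\A(y)$ it follows that
\[ \prod_t\omega(s_t)\le\prod_i\beta(y_i)\prod_t\frac1{\kappa(s_t)}, \]
with strict inequality if $s$ has a long run.
By \eqref{eq:price}, $R_\alpha>R^*$ for every model that has long runs under $Q$.
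Together with \eqref{eq:prior}, this proves the first claim.

Let $\alpha>\alpha^*$, so that $\beta(a)>1$ for some label $a$.
Take a spike train with a blank frame directly after the slot of $a$, and move mass $u$ from $\B$ to $a$ in that frame.
This multiplies the weighted sum over $\A(y)$ by $1-u+u\,\omega(a)\one[a\text{ occurs in }y]$.
The derivative of $R_\alpha$ at $u=0$ is $1-\beta(a)<0$.
So the minimum is below $R^*$, and by \eqref{eq:prior} no model with $D=0$ attains it.
\end{proof}

\begin{remark}
If all labels have the same prior, the most confident label determines $\alpha^*$.
For a posterior of $0.99$ and a prior ratio of $100$, we get $\alpha^*\approx0.002$.
The theorem locates the scale at which spikes begin to widen.
It does not say that the wider runs match the true label boundaries.
\end{remark}

\section{Conclusions}

Label uncertainty and the independence of the frames are enough to make CTC peaky.
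For the transcript distributions studied here, every optimal model is peaky.
Under substitution errors, the number of labels that are not spikes is at most proportional to the excess loss, uniformly in the sequence length.
This mechanism complements the one of \citet{zeyer2021}.
Theirs explains why training can get stuck on blank, and ours explains why spikes remain when training succeeds.

Our results concern the expected loss, so they do not constrain a network on transcripts it has memorized,
and they do not say whether gradient descent approaches the optimum.
Theorem~\ref{thm:main} counts long runs and does not bound their lengths.
Its constant is large, and we have not optimized it.
For insertions and deletions we proved exact spikes only at the optimum.
A stability bound for that case that is uniform in the sequence length remains open.

\end{document}
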